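\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\mR}{\mathbb R}
\newcommand{\CA}{\mathcal A}
\newcommand{\CD}{\mathcal D}
\newcommand{\CU}{\mathcal U}
\newcommand{\Aone}{\mathcal A^{\mathrm{one}}}
\newcommand{\de}{\delta}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}

\title[Multiple Shape Registration with Inexact Vertices]{Multiple Shape Registration with Inexact Vertices:\\ Accuracy Thresholds for Identity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49J45, 49Q10, 58D05, 46E22}
\keywords{Shape analysis; constrained optimal control; groups of diffeomorphisms; Mosco convergence.}

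\begin{document}

\begin{abstract}
In the multiple shape version of large deformation diffeomorphic metric mapping (LDDMM), each shape has its own diffeomorphism, which is stitched to that of a background. The discretized problems are known to converge when the vertices are nested and lie exactly on the shapes. We study how far from the shapes they may lie. We consider smooth closed hypersurfaces, a background space of vector fields containing those of the shapes, and quasi-uniform vertices with spacing $h$ and independent normal errors of size $\de=o(h)$ with a common atomless law. For background kernels analytic in a strip, errors as small as $e^{-o(1/h)}$ make the problems converge almost surely to ordinary LDDMM, with a single diffeomorphism. The scale $1/h$ is sharp for Cauchy kernels, and sharp up to a logarithm for Gaussian kernels. For a Sobolev background of order $s$, the limit stitches exactly $J<s-1/2$ normal derivatives if and only if $\de^{J+1}\ll h^{s-1/2}\ll\de^J$. In this case we also give a necessary and sufficient condition for consistency that applies to deterministic vertices. An example shows that minimal costs and normal Jacobians are affected.
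\end{abstract}

\maketitle

\section{Introduction}

Large deformation diffeomorphic metric mapping (LDDMM) compares two shapes by finding a flow of least kinetic energy that carries the first one close to the second. It was developed for images and landmarks \cite{DGM,Trouve,JM,Beg}, then for surfaces \cite{VG}; see \cite{Younes} for a general account. When several objects are registered together, a single flow has to describe both their changes of shape and their relative motion. To separate the two, Arguill\`ere, Tr\'elat, Trouv\'e and Younes \cite{ATTY1,ATTY2} give one flow to each object and another one to the background. Under their \emph{identity constraints}, the flow of an object agrees with that of the background on the boundary of the object. The normal derivatives of the two flows remain free. This lets the background be compressed while the object is not, and the experiments in \cite{ATTY2} display the two normal Jacobians side by side.

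In computations, the constraints are imposed at the vertices of a triangulation. It is shown in \cite[Section 4.4]{ATTY2}, on the basis of \cite{ATTY1}, that discrete minimizers converge along subsequences to continuous ones under two hypotheses. The first, called (i) there, is that the triangulations approach the surfaces in a $C^1$ sense. The second is that the vertex sets are nested and lie exactly on the surfaces. Convergence has also been proved for relaxed atrophy constraints \cite{AMY} and for unconstrained varifold registration \cite{HC}. We are not aware of a result on identity constraints at vertices that miss the surface, as those of a segmented mesh do.

In this paper, we examine how much the second hypothesis can be weakened. Nestedness can be dropped, but the vertices must be far more accurate than (i) suggests. We assume that the shapes are smooth closed hypersurfaces and that the space of vector fields of the background contains those of the objects. Take quasi-uniform vertices with spacing $h$, and move them in the normal direction by $\de=o(h)$ times independent random variables with a common atomless law on $[-1,1]$. For shape-regular triangulations, this preserves (i). The following statements then hold almost surely.
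\begin{itemize}
\item If the background kernel is translation invariant and analytic in a strip, and $h\log(1/\de)\to0$, the discrete problems converge to LDDMM with \emph{one} diffeomorphism (Theorem \ref{th:analytic}). An error equal to any power of $h$ thus brings back the model that multishapes were meant to replace. The intended limit is obtained for Cauchy kernels when $\log(1/\de)\gg 1/h$, and for Gaussian kernels when $\log(1/\de)\gg h^{-1}\log(1/h)$.
\item If the background space is $H^s$, the intended limit is obtained if and only if $\de=o(h^{s-1/2})$. More generally, for $0\le J<s-1/2$, the limit is the model in which $J$ normal derivatives are also stitched if and only if $\de^{J+1}\ll h^{s-1/2}\ll\de^J$ (Theorem \ref{th:stairs}).
\end{itemize}
For Sobolev backgrounds, we also characterize the consistent sequences among all vertex sets that converge to the surfaces, without randomness or mesh regularity (Theorem \ref{th:criterion}). In $\mR^3$, the condition fails for every admissible $s$ if one merely adds the edge midpoints to a quasi-uniform inscribed mesh. These failures are visible on minimizers, already for the small dilation of one ball (Theorem \ref{th:ball}).

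The Sobolev results are related to Babu\v ska's paradox, in which plates on polygonal domains acquire a wrong boundary condition in the limit; see \cite{BT} for its dependence on where the condition is imposed. The closest work concerns oscillating boundaries. Arrieta and Lamberti \cite{AL} prove that a hinged plate becomes clamped below a critical exponent $3/2$. Polyharmonic operators are treated in \cite{FL}, and Ferraresso \cite{Fer} finds several possible limit conditions for a triharmonic problem. The appearance of extra vanishing derivatives, and the exponent $s-1/2$ for integer $s$, are therefore known in that linear setting. Here the constraints act at finitely many points, which move with the unknown flows. Our main tool is a dimension count (Lemma \ref{lem:sampling}) that applies equally to analytic kernels, for which the effect is no longer confined to the boundary.

\medskip

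Section \ref{sec:setting} defines the continuous and discrete problems. Section \ref{sec:noise} describes the vertex errors and proves the sampling lemma. Analytic kernels are treated in Section \ref{sec:analytic} and Sobolev kernels in Section \ref{sec:sobolev}. Section \ref{sec:example} contains the example of the ball, and Section \ref{sec:relaxed} shows how to restore convergence by relaxing the constraints.

\section{Stitched Multishapes}\label{sec:setting}

\subsection{Notation}
Let $d\ge2$ and $n\ge2$. The templates $S_1,\dots,S_{n-1}$ are disjoint, compact, connected $C^\infty$ hypersurfaces of $\mR^d$ without boundary. Their union is $S$ and their outward unit normal is $N$. We fix a function $\rho\in C_c^\infty(\mR^d)$ equal to the signed distance near $S$, and smooth cutoff functions $\chi_k$ with disjoint compact supports, with $\chi_k=1$ near $S_k$. We write $a_\ell\ll b_\ell$ for $a_\ell=o(b_\ell)$.

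The Hilbert spaces $V_1,\dots,V_n$ are continuously embedded in $C^1_0(\mR^d,\mR^d)$, and the index $n$ refers to the background. \emph{We always assume that each $V_k$ is continuously embedded in $V_n$}, and that one of the following holds.
\begin{itemize}
\item[\bf(A)] The kernel of $V_n$ is $G(x-y)\Id$, where $\hat G\ge0$ and $\int e^{a|\omega|}\hat G(\omega)\,d\omega<\infty$ for some $a>0$. This includes the Gaussian kernels $e^{-|x|^2/2\sigma^2}$ and the Cauchy kernels $(1+|x|^2/\sigma^2)^{-1}$.
\item[\bf(S)] Up to an equivalent norm, $V_n=H^s(\mR^d,\mR^d)$ for a real number $s>d/2+1$. This includes the Mat\'ern kernels of these orders.
\end{itemize}

A control is an element $u=(u_1,\dots,u_n)$ of $\CU=L^2(0,1;V_1\times\dots\times V_n)$. The flow of $u_k$ is denoted by $\phi_k^u$, or by $\phi_k$. We collect the gaps between the objects and the background in the function
\[
D^u(t)=\sum_{k=1}^{n-1}\chi_k\,\big(\phi_n(t)-\phi_k(t)\big).
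\]

\subsection{Flows}
We will use three facts about flows.

\smallskip
\noindent{\bf(F1)} For $u$ in a bounded set, the maps $\phi_k(t)$ and their inverses are uniformly Lipschitz. If $u_\ell\rightharpoonup u$ weakly, then $\phi_k^{u_\ell}(t)\to\phi_k^u(t)$ locally uniformly \cite[Chapter 8]{Younes}.

\smallskip
\noindent{\bf(F2)} In case (S), the set $\CD^s=\{\psi\in\id+H^s:\det d\psi>0\}$ is open in $\id+H^s$ and is a topological group of $C^1$ diffeomorphisms. Composition $H^s\times\CD^s\to H^s$ is continuous \cite{IKT}. The map $u\mapsto\phi_k^u$ is continuous from $\CU$ to $C([0,1],\CD^s)$, and $\phi_k(t)-\id=\int_0^tu_k\circ\phi_k\,dt'$ as an integral in $H^s$. For $u$ in a bounded set, one has $\|f\circ\phi_k(t)^{\pm1}\|_{H^s}\le C\|f\|_{H^s}$, so that $\phi_k(t)-\id$ is bounded in $H^s$ \cite[Lemmas 3.2 and 3.5, Theorem 4.4]{BV}.

\smallskip
\noindent{\bf(F3)} In case (A), for $u$ in a bounded set, the maps $\phi_k(t)-\id$ extend to uniformly bounded holomorphic functions on a common strip $\{z\in\mathbb C^d:|\mathrm{Im}\,z|<a_0\}$.

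\smallskip
To check (F3), recall that $\|v\|_{V_n}^2$ is a constant multiple of $\int|\hat v|^2/\hat G$. The Cauchy--Schwarz inequality gives $\int e^{a|\omega|/2}|\hat v|\le C\|v\|_{V_n}$. Hence $v$ extends holomorphically, with $|v|+|dv|\le C\|v\|_{V_n}$ for $|\mathrm{Im}\,z|\le a/4$. Since $v$ is real on $\mR^d$, we have $|\mathrm{Im}\,v(z)|\le C\|v\|_{V_n}|\mathrm{Im}\,z|$ there. By Gronwall's lemma, the complex trajectories of $u_k$ stay in this strip if they start from $|\mathrm{Im}\,z|<\frac a4\exp(-C\int_0^1\|u_k\|_{V_n}dt)$. They depend holomorphically on their starting point, which proves (F3).

In both cases, compactness upgrades the convergence in (F1) to convergence in $C^1_{\mathrm{loc}}$.

\subsection{Continuous and Discrete Problems}\label{sec:problems}
For an integer $J\ge0$, with $J<s-1/2$ in case (S) so that the traces exist, let
\[
\CA^J=\{u\in\CU:\ \partial_N^jD^u(t)=0\text{ on }S\text{ for all }t\in[0,1]\text{ and }0\le j\le J\}.
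\]
Then $\CA^0$ is the set of controls that satisfy the identity constraints of \cite{ATTY2}. The \emph{normal Jacobian} of a diffeomorphism along $S$ is its Jacobian determinant divided by its area dilation. For $u\in\CA^1$, each object has the same normal Jacobian as the background. We also let
\[
\Aone=\{u\in\CU:\ u_1=\dots=u_n\}.
\]
This corresponds to ordinary LDDMM on the space $\bigcap_kV_k$, with squared norm $\sum_k\|\cdot\|_{V_k}^2$.

A \emph{sequence of vertex sets} is a sequence of finite sets $X_\ell\subset\mR^d$ that converges to $S$ in the Hausdorff distance. We always take $\ell$ large enough for $X_\ell$ to lie in the neighborhoods of $S$ under consideration. The discrete identity constraints define the set
\[
\CA_\ell=\{u\in\CU:\ D^u(t)=0\text{ on }X_\ell\text{ for all }t\in[0,1]\}.
\]
The continuous and discrete costs are
\[
F(u)=\tfrac12\|u\|_\CU^2+U(\phi^u(1)),\qquad F_\ell(u)=\tfrac12\|u\|_\CU^2+U_\ell(\phi^u(1)),
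\]
where $\phi^u=(\phi_1^u,\dots,\phi_n^u)$. We assume that the matching costs $U$ and $U_\ell$ are nonnegative and continuous for $C^1_{\mathrm{loc}}$ convergence, and that $U_\ell(\psi_\ell)\to U(\psi)$ whenever $\psi_\ell\to\psi$ in $C^1_{\mathrm{loc}}$. This is what hypothesis (i) provides in \cite{ATTY2}. The sets $\CA_\ell$ and $\CA^0$ are sequentially weakly closed by (F1), so minimizers exist.

Following Mosco \cite{Mosco}, we write $\CA_\ell\to\CA$ when the following two conditions hold.
\begin{itemize}
\item[(M1)] If $u_\ell\in\CA_\ell$ and $u_\ell\rightharpoonup u$ along a subsequence, then $u\in\CA$.
\item[(M2)] Every $u\in\CA$ is the strong limit of a sequence $u_\ell\in\CA_\ell$.
\end{itemize}
By (F1), condition (M1) always holds for $\CA=\CA^0$.

Discrete minimizers are bounded, because their cost is at most $F_\ell(0)$. Moreover,
\begin{equation}\label{eq:lsc}
u_\ell\rightharpoonup u\ \Longrightarrow\ F(u)\le\liminf F_\ell(u_\ell),\ \text{ and }u_\ell\to u\text{ if and only if }F_\ell(u_\ell)\to F(u),
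\end{equation}
since the matching costs converge. Consequently, if $\CA_\ell\to\CA$, then $\min_{\CA_\ell}F_\ell\to\min_\CA F$, and every sequence of discrete minimizers has a subsequence that converges strongly to a minimizer of $F$ over $\CA$.

\section{Perturbed Vertices}\label{sec:noise}

\subsection{Error Model}
We call a sequence of finite sets $Y_\ell\subset S$ \emph{quasi-uniform with spacing $h_\ell$} if distinct points of $Y_\ell$ are at least $h_\ell$ apart, every point of $S$ is within $C_0h_\ell$ of $Y_\ell$, and $m_\ell=|Y_\ell|$ is strictly increasing. Then $h_\ell\to0$ and $m_\ell\asymp h_\ell^{1-d}$. By \emph{perturbed vertices} we mean
\begin{equation}\label{eq:noise}
X_\ell=\{y+\de_\ell\,\xi_{\ell,y}N(y):\ y\in Y_\ell\},\qquad 0<\de_\ell\ll h_\ell,
\end{equation}
where $Y_\ell$ is deterministic and quasi-uniform. For each $\ell$, the variables $\xi_{\ell,y}$ are independent, with a fixed atomless law on $[-1,1]$. Nothing is assumed about the dependence between levels. We often drop the index $\ell$ from $h$, $\de$, $m$ and $\xi$, and we set
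\[
\|f\|_{X_\ell}^2=\frac1{m_\ell}\sum_{x\in X_\ell}|f(x)|^2 .
\]

A \emph{chart} is a smooth embedding $\Phi$ into $S$ of a neighborhood of $Q_0=[0,1]^{d-1}$. We identify $Q_0$ with its image, and use the normal coordinates $(y,r)\mapsto\Phi(y)+rN(\Phi(y))$. In these coordinates the vertices are the points $(y,\de\xi_y)$. By quasi-uniformity, each chart has constants $c_1,R_1>0$ such that
\begin{equation}\label{eq:count}
\text{an open cube in $Q_0$ of side $\eta\ge R_1h$ contains at least $c_1\eta^{d-1}m$ points of $Y_\ell$.}
\end{equation}

\subsection{A Sampling Lemma}
The next lemma says that a function with few degrees of freedom cannot be $o(\de^j)$ at many perturbed vertices unless its $j$-th normal derivative is small. The function may depend on the errors, as a discrete minimizer does. The proof uses the sample compression argument of Littlestone and Warmuth (see \cite{FW}), in the form that it takes for convex programs \cite{CC}.

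\begin{lemma}\label{lem:sampling}
Fix a chart and integers $0\le j\le M$. For integers $\ell,R\ge1$, let $E_{\ell,R}$ be a deterministic vector space of real functions $P(y,r)$ on $Q_0\times\mR$ that are polynomials of degree at most $M$ in $r$. Assume that
\[
\lim_{R\to\infty}\ \limsup_{\ell\to\infty}\ \frac{\dim E_{\ell,R}}{m_\ell}=0 .
\]
Then, almost surely, the following holds for every $\beta>0$ and every $R$ that is large enough in terms of $\beta$. There is no subsequence along which one can find $P_\ell\in E_{\ell,R}$, sets $\Gamma_\ell\subset Y_\ell\cap Q_0$ and a constant $c>0$ with
\begin{equation}\label{eq:forbidden}
|\Gamma_\ell|\ge\beta m,\qquad \min_{y\in\Gamma_\ell}\partial_r^jP_\ell(y,0)\ge c,\qquad \frac1m\sum_{y\in\Gamma_\ell}|P_\ell(y,\de\xi_y)|^2=o(\de^{2j}).
\end{equation}
\end{lemma}

\begin{proof}
We may discard the half of $\Gamma_\ell$ on which $|P_\ell(y,\de\xi_y)|$ is largest, and decrease $\beta$. It is therefore enough to exclude \eqref{eq:forbidden} for rational $\beta$, with its last condition replaced by $\max_{\Gamma_\ell}|P_\ell(y,\de\xi_y)|=o(\de^j)$.

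Let $p(T)$ be the supremum of $\mathbb P(|\pi(\xi)|\le1)$ over the polynomials $\pi$ of degree at most $M$ such that $\pi^{(j)}(0)\ge T$. Fix $\epsilon>0$. For large $T$, Lagrange interpolation shows that $\{|\pi|\le1\}\cap[-1,1]$ cannot contain $M+1$ points at mutual distances at least $\epsilon$. This set is then covered by $M$ intervals of length $2\epsilon$. The distribution function of $\xi$ is uniformly continuous, so $p(T)\to0$ as $T\to\infty$. Choose $T$ such that $p(T)^{\beta/2}\le1/6$. Take $R$, and then $\ell$, so large that $E=E_{\ell,R}$ has dimension at most $\beta m/2$.

For $y\in Y_\ell\cap Q_0$, consider the polyhedron
\[
K_y=\{P\in E:\ |P(y,\de\xi_y)|\le1,\ \ \de^j\partial_r^jP(y,0)\ge T\},
\]
which depends only on $\xi_y$. Fix a Euclidean norm on $E$. When $\bigcap_{y\in I}K_y$ is not empty, let $P_I$ be its element of least norm, with $P_\emptyset=0$. Suppose that $P_\Gamma$ exists. By the Kuhn--Tucker conditions, it is a nonnegative combination of inner normals of active constraints. By Carath\'eodory's theorem, at most $\dim E$ of them are needed. Since these conditions are also sufficient, $P_\Gamma=P_I$ for some $I\subset\Gamma$ with $|I|\le\beta m/2$.

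Now fix $I\subset\Gamma$ with $|I|\le\beta m/2$ and $|\Gamma|\ge\beta m$, and condition on $(\xi_y)_{y\in I}$. This determines $P_I$, if it exists. The events $\{P_I\in K_y\}$, for $y\in\Gamma\setminus I$, are then independent, and each has probability at most $p(T)$. There are at most $3^m$ pairs $(I,\Gamma)$. Hence
\[
\mathbb P\Big(\bigcap_{y\in\Gamma}K_y\ne\emptyset\text{ for some $\Gamma$ with }|\Gamma|\ge\beta m\Big)\le3^mp(T)^{\beta m/2}\le2^{-m}.
\]
Since $m_\ell$ is strictly increasing, the Borel--Cantelli lemma shows that, almost surely, this event occurs for finitely many $\ell$ only. This holds simultaneously for the countably many pairs $(\beta,R)$. But a sequence of the kind to be excluded would satisfy $TP_\ell/(c\de^j)\in\bigcap_{y\in\Gamma_\ell}K_y$ for infinitely many $\ell$.
\end{proof}

\section{Analytic Kernels}\label{sec:analytic}

\begin{theorem}\label{th:analytic}
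Assume {\rm(A)}, and let $X_\ell$ be perturbed vertices.
\begin{itemize}
\item[(a)] If $h_\ell\log(1/\de_\ell)\to0$, then $\CA_\ell\to\Aone$ almost surely.
\item[(b)] For every realization of the errors, $\CA_\ell\to\CA^0$ in each of the following cases:
\begin{itemize}
\item[(b1)] $\hat G(\omega)\ge ce^{-a'|\omega|}$ for some $c,a'>0$, as for Cauchy kernels, and $h_\ell\log(1/\de_\ell)\to\infty$;
\item[(b2)] $G$ is Gaussian and $h_\ell\log(1/\de_\ell)\gg\log(1/h_\ell)$.
\end{itemize}
\item[(c)] If no nonempty open subset of $S$ is an analytic hypersurface, then $\CA^0=\Aone$.
\end{itemize}
\end{theorem}

Part (c) says that, for nowhere analytic templates, even exact vertices lead to a single diffeomorphism. For spheres, the limits in (a) and (b) can have different minimizers, as Section \ref{sec:example} will show.

\subsection{Collapse to a Single Diffeomorphism}
We start with an elementary observation.

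\begin{lemma}\label{lem:order}
Let $f$ be real analytic on $\mR^d$ and let $j\ge1$. Assume that all derivatives of $f$ of order less than $j$ vanish on $S_k$, and that $d^jf(p)\ne0$ for some $p\in S_k$. Then $S_k$ is analytic near $p$, and $\partial_N^jf(p)\ne0$.
\end{lemma}

\begin{proof}
Some derivative of order $j-1$ has a nonzero gradient at $p$. Near $p$, its zero set is an analytic hypersurface that contains $S_k$, and therefore coincides with it. Since $d^{j-1}f=0$ on $S_k$, the symmetric form $d^jf(p)$ vanishes as soon as one of its arguments is tangent. Hence $d^jf(p)(N,\dots,N)\ne0$.
\end{proof}

\begin{proposition}\label{prop:analytic}
If $h\log(1/\de)\to0$, the following holds almost surely. Along a subsequence, let $f_\ell$ be holomorphic and uniformly bounded on a strip, real on $\mR^d$, and locally uniformly convergent on $\mR^d$ to $f$. Let $j\ge1$. If all derivatives of $f$ of order less than $j$ vanish on $S_k$, and $\|\chi_kf_\ell\|_{X_\ell}=o(\de^j)$, then $d^jf=0$ on $S_k$.
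\end{proposition}

\begin{proof}
Cover the set of points near which $S$ is analytic by the interiors of countably many analytic charts. For each chart and each $j$, let $E_{\ell,R}$ consist of the polynomials of degree at most $j$ in $r$ and at most $1/(Rh)$ in each coordinate of $y$. Its dimension is at most $(j+1)(1+1/(Rh))^{d-1}$, so Lemma \ref{lem:sampling} applies with $M=j$. We work on the event where its conclusion holds for all these charts and all $j$.

By Montel's theorem, $f$ is analytic and $f_\ell\to f$ locally with all derivatives. Suppose that $d^jf(p)\ne0$ for some $p\in S_k$. By Lemma \ref{lem:order}, $p$ is interior to one of our charts. After a change of sign, $\partial_r^jf(y,0)\ge2c>0$ on a small cube around $p$. Let $\Gamma_\ell$ be the set of points of $Y_\ell$ in this cube. By \eqref{eq:count}, $|\Gamma_\ell|\ge\beta m$ for some $\beta>0$ and all large $\ell$. Fix $R$ as Lemma \ref{lem:sampling} requires for this $\beta$.

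The normal coordinates of the chart are analytic. In these coordinates, the $f_\ell$ are thus holomorphic and uniformly bounded on a fixed complex neighborhood of $Q_0\times\{0\}$. Uniformly in $\ell$ and $y\in Q_0$,
\[
f_\ell(y,r)=\sum_{i=0}^ja_{\ell,i}(y)\,r^i+O(|r|^{j+1}),
\]
where the $a_{\ell,i}$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $Q_0$. Their tensor Chebyshev coefficients therefore decay geometrically, uniformly in $\ell$. Truncating these expansions at degree $\lfloor1/(Rh)\rfloor$ changes each $a_{\ell,i}$ by at most $Ce^{-c'/(Rh)}$ on $Q_0$, and produces some $P_\ell\in E_{\ell,R}$. For large $\ell$ and $y\in\Gamma_\ell$, we get $\partial_r^jP_\ell(y,0)\ge c$ and
\[
|P_\ell(y,\de\xi_y)|\le|f_\ell(y,\de\xi_y)|+C\de^{j+1}+Ce^{-c'/(Rh)}.
\]
The last term is $o(\de^j)$ because $h\log(1/\de)\to0$. Thus \eqref{eq:forbidden} holds, which is a contradiction.
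\end{proof}

\begin{proof}[Proof of Theorem \ref{th:analytic}, parts {\rm(a)} and {\rm(c)}]
Since $\Aone\subset\CA_\ell$, only (M1) needs to be proved in (a). Let $u_\ell\in\CA_\ell$ converge weakly to $u$ along a subsequence. Fix $t$ and $k$, and let $f_\ell$ be a fixed coordinate of $\phi_n^{u_\ell}(t)-\phi_k^{u_\ell}(t)$. By (F1), it converges to the corresponding coordinate $f$ of $\phi_n^u(t)-\phi_k^u(t)$, and $f=0$ on $S_k$. We have $\|\chi_kf_\ell\|_{X_\ell}=0$. By (F3), Proposition \ref{prop:analytic} and induction on $j$, all derivatives of $f$ vanish on $S_k$. Hence $f=0$ on $\mR^d$. The flows $\phi_k^u$ and $\phi_n^u$ are therefore equal, and $u_k=u_n$.

For (c), take $u\in\CA^0$ and run the same induction with Lemma \ref{lem:order} in place of the proposition.
\end{proof}

\subsection{Exponentially Accurate Vertices}
Part (b) follows from a standard way of bounding kernel interpolants, which is to exhibit a band-limited or polynomial competitor; compare \cite{NW}.

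\begin{proof}[Proof of Theorem \ref{th:analytic}, part {\rm(b)}]
Only (M2) needs to be proved. Let $u\in\CA^0$; the constants below may depend on $u$. For a vertex $x\in X_\ell$ close to $S_k$, put
\[
x(t)=\phi_k(t,x),\qquad w_x(t)=(u_n-u_k)(t,x(t)).
\]
For almost every $t$, the field $u_n(t)-u_k(t)$ vanishes on $\phi_k(t)(S_k)$. Hence $|w_x(t)|\le C\de\|u(t)\|$. The surfaces $\phi_k(t)(S_k)=\phi_n(t)(S_k)$ remain at a positive distance from one another. By (F1), the mutual distances of the points $x(t)$ then lie between $ch$ and a constant $L$.

Suppose that a function $b$ in the scalar Hilbert space with kernel $G$ satisfies
\begin{equation}\label{eq:peak}
b(0)=1,\qquad|b(z)|\le(\lambda|z|_\infty)^{-d-1}\quad\text{for }0<|z|_\infty\le L.
\end{equation}
A packing argument gives $\sum_{x'\ne x}|b(x(t)-x'(t))|\le C(\lambda h)^{-d-1}$. This is at most $1/2$ for a suitable $\lambda\asymp1/h$. By diagonal dominance, there is then a unique field $v_\ell(t)=\sum_xb(\cdot-x(t))\alpha_x(t)$ that takes the value $w_x(t)$ at each $x(t)$. It is measurable in $t$, and $\max_x|\alpha_x|\le2\max_x|w_x|$. Therefore
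\[
\|v_\ell\|_{L^2(0,1;V_n)}\le Cm\,\de\,\|b\|.
\]
The curves $x(t)$ are trajectories of $u_n-v_\ell$, so $(u_1,\dots,u_{n-1},u_n-v_\ell)\in\CA_\ell$. It remains to choose $b$ such that $m\de\|b\|\to0$.

In case (b1), take $b(z)=\prod_{i=1}^d(\sin(\lambda z_i)/(\lambda z_i))^{d+1}$. It satisfies \eqref{eq:peak}, is bounded in $L^2$, and has its spectrum in a ball of radius $C\lambda$. Thus $\|b\|\le e^{C/h}$.

In case (b2), arrange that $\nu=\lambda L$ is an odd integer. The function
\[
\pi(r)=\frac{\sin(\nu\arcsin(r/L))}{\lambda r}
\]
is a polynomial of degree $\nu-1$, with $\pi(0)=1$ and $|\pi(r)|\le\min(1,1/(\lambda|r|))$ on $[-L,L]$. In particular, its coefficients are at most $C^\nu$ in absolute value. Take $b(z)=G(z)\prod_i\pi(z_i)^{d+1}$, which satisfies \eqref{eq:peak}. Since $\|z^\alpha G\|^2=\sigma^{2|\alpha|}\alpha!$ for every multi-index $\alpha$ \cite{SHS}, we obtain $\|b\|\le\exp(Ch^{-1}\log(1/h))$.

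In both cases, the assumption on $\de$ gives $m\de\|b\|\to0$.
\end{proof}

\section{Sobolev Kernels}\label{sec:sobolev}

We assume (S) throughout this section.

\subsection{Induced Constraints}
For scalar or vector-valued functions, and $0\le J<s-1/2$, define the closed subspaces
\[
Z_J=\{f\in H^s:\ \partial_N^jf=0\text{ on }S\text{ for }0\le j\le J\},\qquad Z(X_\ell)=\{f\in H^s:\ f=0\text{ on }X_\ell\}.
\]
For $f\in H^s$, the curve $r\mapsto f(\cdot+rN)\in L^2(S)$ is of class $H^s$, hence $C^J$, near $r=0$. By Taylor's formula,
\begin{equation}\label{eq:ZJ}
f\in Z_J\iff\|f(\cdot+rN)\|_{L^2(S)}=o(|r|^J)\quad\text{as }r\to0.
\end{equation}
The trace map $f\mapsto(\partial_N^jf|_S)_{j\le J}$ onto $\prod_jH^{s-j-1/2}(S)$ has a bounded right inverse that sends smooth data to $C_c^\infty$ functions \cite[Chapter 1]{LM}. It follows that $C_c^\infty\cap Z_J$ is dense in $Z_J$.

The relative velocity of a control $u$ is
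\[
g^u(t)=\sum_{k=1}^{n-1}\chi_k\cdot\big((u_n(t)-u_k(t))\circ\phi_k(t)\big),
\]
which belongs to $L^2(0,1;H^s)$ by (F2). Since $\partial_tD^u-g^u=\sum_k\chi_k(u_n\circ\phi_n-u_n\circ\phi_k)$, we have the pointwise bounds
\begin{equation}\label{eq:gronwall}
|\partial_tD^u-g^u|\le\|du_n(t)\|_\infty|D^u|,\qquad|D^u(t,x)|\le C_u\int_0^1|g^u(t',x)|\,dt',
\end{equation}
the second of which follows from the first by Gronwall's lemma.

\begin{lemma}\label{lem:lift}
Let $u\in\CA^J$. Then $g^u(t)\in Z_J$ for almost every $t$. If, in addition, $\dist(f,Z(X_\ell))\to0$ for every $f\in Z_J$, then $\dist(u,\CA_\ell)\to0$.
\end{lemma}

\begin{proof}
The curve $D^u$ is absolutely continuous in $H^s$ and takes its values in $Z_J$. So $\partial_tD^u(t)\in Z_J$ for almost every $t$. By \eqref{eq:gronwall} and \eqref{eq:ZJ}, $\partial_tD^u(t)-g^u(t)$ also belongs to $Z_J$. This proves the first claim.

Let $g_\ell(t)$ be the orthogonal projection of $g^u(t)$ onto $Z(X_\ell)$. By dominated convergence, $g_\ell\to g^u$ in $L^2(0,1;H^s)$. The surfaces $\phi_k(t)(S_k)=\phi_n(t)(S_k)$ remain at a positive distance from one another. We can therefore choose cutoffs $\tilde\chi_k$, equal to $1$ near $S_k$ and supported in $\{\chi_k=1\}$, such that the sets $\phi_k(t)(\operatorname{supp}\tilde\chi_k)$ are disjoint at each time. Define $\tilde u_\ell$ by keeping $u_1,\dots,u_{n-1}$ and replacing $u_n(t)$ with
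\[
u_n(t)+\sum_k\big(\tilde\chi_k\,(g_\ell(t)-g^u(t))\big)\circ\phi_k(t)^{-1}.
\]
Then $\tilde u_\ell\to u$ by (F2). On a fixed neighborhood of $S$, the relative velocity of $\tilde u_\ell$ is $g_\ell$, which vanishes on $X_\ell$. By \eqref{eq:gronwall}, $\tilde u_\ell\in\CA_\ell$ for large $\ell$.
\end{proof}

\subsection{Arbitrary Vertices}
We measure the error of a vertex set by
\[
\kappa_\ell=\min\{\|f\|_{H^s}:\ f=\rho\text{ on }X_\ell\}.
\]
This number is explicit: $\kappa_\ell^2=\rho_\ell^TK_\ell^{-1}\rho_\ell$, where $\rho_\ell$ lists the signed distances of the vertices and $K_\ell$ is the kernel matrix of $H^s$ on $X_\ell$.

\begin{theorem}\label{th:criterion}
Assume {\rm(S)}. For any sequence of vertex sets, the following are equivalent.
\begin{itemize}
\item[(a)] $\CA_\ell\to\CA^0$.
\item[(b)] $\kappa_\ell\to0$.
\item[(c)] There exist $\psi_\ell\to\id$ in $\CD^s$ such that $\psi_\ell(X_\ell)\subset S$ for large $\ell$.
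\item[(d)] Some $u\in\CA^0$, for which $\partial_ND^u(1)$ vanishes nowhere on $S$, is a strong limit of controls $u_\ell\in\CA_\ell$.
\end{itemize}
\end{theorem}

In particular, vertices on $S$ are consistent whether or not they are nested.

\begin{proof}
(b)$\Leftrightarrow$(c). If $f_\ell$ realizes $\kappa_\ell\to0$, take $\psi_\ell=\id-f_\ell\nabla\rho$, which sends each vertex to its projection on $S$. Conversely, given $\psi_\ell$, the function $\rho-\rho\circ\psi_\ell$ equals $\rho$ on $X_\ell$ and tends to $0$ in $H^s$.

(c)$\Rightarrow$(a). If $f\in Z_0$, then $f\circ\psi_\ell\in Z(X_\ell)$ and $f\circ\psi_\ell\to f$. Lemma \ref{lem:lift} gives (M2), and (M1) always holds.

(a)$\Rightarrow$(d). The control $u=(0,\dots,0,\rho\nabla\rho)$ belongs to $\CA^0$, and $\partial_ND^u(1)=(e-1)N$.

(d)$\Rightarrow$(c). Let $0<\epsilon<1$. Since $\partial_ND^u(1)$ is continuous and nowhere zero, there is $\zeta\in C_c^\infty(\mR^d,\mR^d)$ with $|\zeta\cdot\partial_ND^u(1)-1|\le\epsilon$ on $S$. Put $f=\zeta\cdot D^u(1)$ and $f_\ell=\zeta\cdot D^{u_\ell}(1)$. Then $f_\ell\in Z(X_\ell)$, and $f_\ell\to f$ in $H^s$ by (F2).

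On $S$ we have $f-\rho=0$ and $|\nabla(f-\rho)|\le\epsilon$. For small $r$, it follows that $|\nabla(f-\rho)|\le2\epsilon$ and $|f-\rho|\le4\epsilon r$ within distance $2r$ of $S$. Let $\chi$ be a cutoff supported in this region, equal to $1$ within distance $r$ of $S$, with $|\nabla\chi|\le2/r$. Define
\[
\Psi=\id+\chi\,(f-\rho)\nabla\rho,\qquad\Psi_\ell=\id+\chi\,(f_\ell-\rho)\nabla\rho.
\]
Then $\|d\Psi-\Id\|_\infty\le C\epsilon$, where $C$ depends only on $\rho$. For small $\epsilon$, we thus have $\Psi\in\CD^s$, and $\Psi_\ell\to\Psi$ in $\CD^s$. The map $\Psi_\ell$ sends each vertex to its projection on $S$, and $\Psi$ fixes every point of $S$. Hence $\psi_\ell=\Psi^{-1}\circ\Psi_\ell$ satisfies (c).
\end{proof}

Cutting each triangle of a mesh into four does not change the polyhedron, and so preserves hypothesis (i) of \cite{ATTY2}. It nevertheless destroys consistency. This is the form that Babu\v ska's paradox takes for multishapes.

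\begin{corollary}\label{cor:midpoints}
Assume {\rm(S)} with $d=3$. Consider triangulations whose vertex sets $Y_\ell\subset S$ are quasi-uniform with spacing $h_\ell$, and whose edges have length $O(h_\ell)$. Let $X_\ell$ consist of $Y_\ell$ and the midpoints of the edges. Then $\liminf\kappa_\ell>0$, and $\CA_\ell$ does not converge to $\CA^0$.
\end{corollary}

\begin{proof}
The second fundamental form is uniformly definite near a point of $S$ that is farthest from the origin. In this region, we can select at least $ch^{-2}$ edges lying in disjoint balls of radius $Ch$ centered on $S$. Let $[y,y']$ be one of them, with midpoint $x$ and ball $B$. Taylor's formula gives $|\rho(x)|\ge ch^2$. Second differences vanish on affine functions, and $H^2\subset C^0$ in dimension three. If $f=\rho$ on $X_\ell$, the Bramble--Hilbert lemma therefore gives
\[
ch^4\le|f(y)-2f(x)+f(y')|^2\le Ch\int_B|d^2f|^2.
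\]
Since $s-2>1/2$, the trace theorem applies to $d^2f$ on the surfaces parallel to $S$. Summing over the edges, we get
\[
ch^2\le Ch\int_{\{\dist(\cdot,S)\le Ch\}}|d^2f|^2\le Ch^2\|f\|_{H^s}^2.\qedhere
\]
\end{proof}

\subsection{Limit Problems}
For perturbed vertices, we can identify what replaces $\CA^0$.

\begin{theorem}\label{th:stairs}
Assume {\rm(S)}, and let $X_\ell$ be perturbed vertices. Almost surely, for every integer $0\le J<s-1/2$,
\[
\CA_\ell\to\CA^J\quad\Longleftrightarrow\quad\de_\ell^{J+1}\ll h_\ell^{s-1/2}\ll\de_\ell^J .
\]
In particular, $\CA_\ell\to\CA^0$ if and only if $\de_\ell\ll h_\ell^{s-1/2}$.
\end{theorem}

If $\de=h^\alpha$ with $\alpha>1$, and $(s-1/2)/\alpha$ is not an integer, then $J=\lfloor(s-1/2)/\alpha\rfloor$. For instance, the kernel $(1+r+2r^2/5+r^3/15)e^{-r}$ in $\mR^3$ has $s=5$. It requires errors $o(h^{9/2})$, and errors of order $h^2$ stitch two normal derivatives.

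We first prove the counterpart of Proposition \ref{prop:analytic}.

\begin{proposition}\label{prop:sobolev}
Almost surely, the following holds for every integer $0\le j<s-1/2$. Along a subsequence, let $f_\ell\rightharpoonup f$ in $H^s$, with $\|f_\ell\|_{X_\ell}=o(\de^j)$. Assume that, along this subsequence, either
\begin{itemize}
\item[(1)] $h^{s-1/2}=o(\de^j)$, or
\item[(2)] $h^{s-1/2}=O(\de^j)$ and $f_\ell\to f$ strongly.
\end{itemize}
Then $\partial_N^jf=0$ on $S$.
\end{proposition}

\begin{proof}
It is enough to treat scalar functions. Cover $S$ by finitely many charts. In each of them, partition $Q_0$ into cubes $Q$ of side $\eta=1/\lceil1/(Rh)\rceil\sim Rh$. Let $E_{\ell,R}$ consist of the functions that are polynomials of degree at most $M=\lceil s\rceil-1$ on each $Q\times\mR$. For large $\ell$, its dimension is at most $CR^{1-d}m$. We work on the event where the conclusion of Lemma \ref{lem:sampling} holds for these charts and all $j\le M$.

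Suppose that $a=\partial_r^jf(\cdot,0)$ is not zero in one of the charts. After a change of sign, there are $b,c>0$ such that $a>2c$ on a subset of $Q_0$ of measure $3b$. Put $\beta=c_1b$, and fix $R\ge2R_1$ as Lemma \ref{lem:sampling} requires.

Let $|\cdot|_{s,Q}$ be the Sobolev seminorm of order $s$ on $Q\times(-\eta,\eta)$, in Slobodeckij form if $s$ is not an integer. We use the Bramble--Hilbert lemma for real orders \cite{DS}, together with the embedding and trace theorems on a reference box. After scaling, they give $P_\ell\in E_{\ell,R}$ such that, for each $Q$,
\begin{align}
\|f_\ell-P_\ell\|_{L^\infty(Q\times(-\eta,\eta))}&\le C\eta^{s-d/2}|f_\ell|_{s,Q},\label{eq:BH1}\\
\|\partial_r^j(f_\ell-P_\ell)(\cdot,0)\|_{L^2(Q)}&\le C\eta^{s-j-1/2}|f_\ell|_{s,Q}.\label{eq:BH2}
\end{align}
The numbers $\theta_\ell=(\sum_Q|f_\ell|_{s,Q}^2)^{1/2}$ are bounded. In case (2) they tend to zero, because $\sum_Q|f|_{s,Q}^2$ is the integral of a fixed integrable function over a set whose measure tends to zero. In both cases, $\theta_\ell\eta^{s-1/2}=o(\de^j)$.

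The trace map is compact into $L^2(Q_0)$. By \eqref{eq:BH2}, $a_\ell=\partial_r^jP_\ell(\cdot,0)$ therefore tends to $a$ in $L^2(Q_0)$. So does the function $\bar a_\ell$ obtained by averaging $a$ over each cube. On each cube, $a_\ell-\bar a_\ell$ is a polynomial of bounded degree, so that
\[
\sum_Q|Q|\sup_Q|a_\ell-\bar a_\ell|^2\le C\|a_\ell-\bar a_\ell\|_{L^2(Q_0)}^2\to0.
\]
The step function equal to $\inf_Qa_\ell$ on each $Q$ thus tends to $a$ in $L^2$. For large $\ell$, the cubes with $\inf_Qa_\ell\ge c$ have total measure at least $2b$.

Remove from them the cubes with $|f_\ell|_{s,Q}^2>\theta_\ell^2\eta^{d-1}/b$, whose total measure is at most $b$. Let $\Gamma_\ell$ be the set of points of $Y_\ell$ interior to the remaining cubes. By \eqref{eq:count}, $|\Gamma_\ell|\ge\beta m$. Since $\de<\eta$, estimate \eqref{eq:BH1} gives, for $y\in\Gamma_\ell$,
\[
|(f_\ell-P_\ell)(y,\de\xi_y)|\le Cb^{-1/2}\theta_\ell\,\eta^{s-1/2}=o(\de^j).
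\]
Thus \eqref{eq:forbidden} holds, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stairs}]
We work on the event given by Proposition \ref{prop:sobolev}. For large $\ell$, the vertices are at least $h/2$ apart. Fix a smooth function $b$ supported in the open ball of radius $1/4$, with $b(0)=1$, and put
\[
I_\ell f=\sum_{x\in X_\ell}f(x)\,b\Big(\frac{\cdot-x}h\Big).
\]
Then $f-I_\ell f\in Z(X_\ell)$, and for every $\sigma\ge0$,
\begin{equation}\label{eq:bumps}
\|I_\ell f\|_{H^\sigma}\le C_\sigma h^{1/2-\sigma}\max_{X_\ell}|f|.
\end{equation}
For integer $\sigma$, this holds because the $O(h^{1-d})$ bumps have disjoint supports. The general case follows by interpolation.

\emph{Sufficiency.} Let $u_\ell\in\CA_\ell$ converge weakly to $u$ along a subsequence. By (F1) and (F2), $D^{u_\ell}(t)\rightharpoonup D^u(t)$ in $H^s$ for each $t$. Case (1) of Proposition \ref{prop:sobolev} applies for all $j\le J$, so $u\in\CA^J$. This is (M1).

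If $f\in C_c^\infty\cap Z_J$, then $\max_{X_\ell}|f|=O(\de^{J+1})$, and $I_\ell f\to0$ in $H^s$ by \eqref{eq:bumps}. By density, $\dist(f,Z(X_\ell))\to0$ for all $f\in Z_J$. Lemma \ref{lem:lift} gives (M2).

\emph{Necessity.} Fix a unit vector $v$. For an integer $1\le i<s-1/2$, let $u^{(i)}=(0,\dots,0,\rho^iv)$. Its relative velocity is $\rho^iv$ near $S$. So $u^{(i)}\in\CA^{i-1}$ by \eqref{eq:gronwall} and \eqref{eq:ZJ}, while $u^{(i)}\notin\CA^i$ by Lemma \ref{lem:lift}.

Suppose that $\de^J=O(h^{s-1/2})$ along a subsequence, which forces $J\ge1$. Let $f=\rho^Jv$. By \eqref{eq:bumps}, $I_\ell f$ is bounded in $H^s$ and tends to $0$ in $L^2$. The controls $(0,\dots,0,f-I_\ell f)\in\CA_\ell$ then converge weakly to $u^{(J)}\notin\CA^J$, and (M1) fails.

Suppose that $h^{s-1/2}=O(\de^{J+1})$ along a subsequence. Since $\de\ll h$, this forces $J+1<s-1/2$. By (F2) and case (2) of Proposition \ref{prop:sobolev}, every strong limit of controls in $\CA_\ell$ belongs to $\CA^{J+1}$. Hence $u^{(J+1)}\in\CA^J$ is not such a limit, and (M2) fails.
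\end{proof}

\section{Synthetic Example}\label{sec:example}

Different constraint sets could still have the same minimizers. We show that they do not for the dilation of a ball, which is a simplified version of the synthetic experiment of \cite{ATTY2}.

Let $d=3$ and $n=2$, and let $S$ be the sphere of radius $r_0$ centered at the origin. The kernels are $G_k(|x-y|)\Id$ for $k=1,2$, with positive Fourier transforms. Define
\[
\Lambda_k(r)=\frac12\int_0^2G_k(rz)\Big(1-\frac{z^2}2\Big)z\,dz.
\]
We will see that $\Lambda_k>0$. We assume that
\begin{equation}\label{eq:nondeg}
\Delta:=\frac d{dr}\log\frac{\Lambda_1}{\Lambda_2}\Big|_{r=r_0}\ne0.
\end{equation}
Such radii exist whenever the two kernels are not proportional. Indeed, if $\Lambda_1=c\Lambda_2$, then $g=G_1-cG_2$ satisfies $\int_0^{2r}g(z)(r^2-z^2/2)z\,dz=0$ for all $r$. One differentiation gives $\int_0^rg(z)z\,dz=r^2g(r)/2$ for all $r$, and a second one gives $g'=0$. Since $g$ vanishes at infinity, $g=0$.

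The matching cost is $U(\phi)=\tau U_0(\phi_1|_S)$, with a weight $\tau>0$. Here $U_0\ge0$ is continuous on $C^1(S,\mR^3)$ and Fr\'echet differentiable at the inclusion $\iota$, with
\begin{equation}\label{eq:force}
dU_0(\iota)v=-\frac{c_0}{|S|}\int_Sv\cdot N,\qquad c_0\ne0.
\end{equation}
One example is $U_0(q)=\int_S|q(x)-2x|^2$. Another is the squared currents distance \cite{VG}, with a Gaussian kernel, to a concentric sphere of radius $r_1\ne r_0$ close to $r_0$. Its derivative has the form \eqref{eq:force} by rotational symmetry. In this case $c_0\ne0$ because the currents of concentric spheres form a $C^1$ curve with nonzero velocity.

\begin{theorem}\label{th:ball}
Assume {\rm(A)} or {\rm(S)}, together with \eqref{eq:nondeg} and \eqref{eq:force}. For every sufficiently small $\tau>0$, the following hold for every sequence of vertex sets and all $U_\ell$ as in Section \ref{sec:problems}.
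\begin{itemize}
\item[(a)] For every minimizer of $F$ over $\CA^0$, the normal Jacobians of $\phi_1(1)$ and $\phi_2(1)$ differ at every point of $S$.
\item[(b)] Suppose that {\rm(M1)} holds with $\CA=\CA^1$, as it does when $\CA_\ell\to\Aone$ or $\CA_\ell\to\CA^J$ with $J\ge1$. Then
\[
\liminf_{\ell\to\infty}\,\min_{\CA_\ell}F_\ell>\min_{\CA^0}F,
\]
and discrete minimizers satisfy $\det d\phi_1(1)/\det d\phi_2(1)\to1$ uniformly on $S$.
\item[(c)] In case {\rm(S)}, $\min_{\CA_\ell}F_\ell\to\min_{\CA^0}F$ if and only if $\kappa_\ell\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L_r(v)$ be the mean of $v(r\omega)\cdot\omega$ over unit vectors $\omega$. This linear form is represented in $V_k$ by the radial field
\[
v_{k,r}(x)=\frac1{4\pi}\int_{S^2}G_k(|x-r\omega|)\,\omega\,d\omega.
\]
Write $v_{k,r}(r'\omega)=\Theta_k(r',r)\omega$. The function $\Theta_k(r',r)=\langle v_{k,r'},v_{k,r}\rangle_{V_k}$ is symmetric and $C^1$. The distance $z$ between two independent uniform unit vectors has density $z/2$ on $[0,2]$, and their scalar product is $1-z^2/2$. Hence $\Theta_k(r,r)=\Lambda_k(r)$. This is the squared dual norm of a nonzero vector measure, so it is positive.

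Put $e_{k,r}=v_{k,r}/\Lambda_k(r)$. This field is the unit normal on the sphere of radius $r$, and its squared norm is $1/\Lambda_k(r)$. We omit $r$ from the notation when $r=r_0$. By the symmetry of $\Theta_k$,
\begin{equation}\label{eq:div}
\operatorname{div}e_k=\frac2{r_0}+\frac{\Lambda_k'}{2\Lambda_k}\quad\text{on }S.
\end{equation}

Let $\gamma=1/\Lambda_1+1/\Lambda_2$ and $\theta=c_0/\gamma$. The two fields $u_k(t)=\tau\theta\,e_{k,r_0+\tau\theta t}$ move $S$ through the same dilations, so they define an element of $\CA^0$. Evaluating its cost as $\tau\to0$, we find
\begin{equation}\label{eq:upper}
\min_{\CA^0}F\le\tau U_0(\iota)-\tfrac12\gamma\theta^2\tau^2+o(\tau^2).
\end{equation}

Now let $u$ be any minimizer. Since $F(u)\le F(0)$, we have $\|u\|\to0$ as $\tau\to0$. Gronwall's lemma gives
\[
\|\phi_k(t)-\id\|_{C^1}\le C\|u\|,\qquad\Big\|\phi_k(1)-\id-\int_0^1u_k\,dt\Big\|_\infty\le C\|u\|^2.
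\]
Using $F(u)\le F(0)$ again, we get $\|u\|^2\le C\tau\|u\|$, so $\|u\|=O(\tau)$. The number $\alpha=L(\phi_k(1)-\id)/\tau$ is bounded, and the constraints make it independent of $k$. In $L^2(0,1;V_k)$, we have $\langle u_k/\tau,e_k\rangle=\alpha/\Lambda_k+O(\tau)$. Expanding the squares and using \eqref{eq:force}, we obtain
\[
\frac{F(u)-\tau U_0(\iota)}{\tau^2}=\frac12\sum_{k=1}^2\Big\|\frac{u_k}\tau-\alpha e_k\Big\|^2+\frac\gamma2(\alpha-\theta)^2-\frac{\gamma\theta^2}2+o(1).
\]
Comparison with \eqref{eq:upper} shows that $u_k/\tau\to\theta e_k$ in $L^2(0,1;V_k)$, uniformly over minimizers. Since $\log\det d\phi_k(1)=\int_0^1(\operatorname{div}u_k)\circ\phi_k\,dt$, formula \eqref{eq:div} yields
\[
\log\frac{\det d\phi_1(1)}{\det d\phi_2(1)}=\frac{\theta\Delta}2\,\tau+o(\tau)\quad\text{uniformly on }S.
\]
The two maps agree on $S$, so their area dilations are equal, and (a) follows. It also follows that $\partial_ND^u(1)$ vanishes nowhere on $S$. We fix $\tau$ so small that this holds for all minimizers.

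For (b), take a subsequence that realizes the lower limit and along which discrete minimizers converge weakly to some $u$. Then $u\in\CA^1$, so $u$ is not a minimizer over $\CA^0$, by (a). The strict inequality follows from \eqref{eq:lsc}. The claim about Jacobians follows from the $C^1_{\mathrm{loc}}$ convergence of the flows along weakly convergent subsequences.

For (c), sufficiency is contained in Theorem \ref{th:criterion}. Conversely, assume that the minimal costs converge. By \eqref{eq:lsc}, every subsequence of discrete minimizers has a further subsequence that converges strongly to a minimizer over $\CA^0$. Along it, condition (d) of Theorem \ref{th:criterion} holds, so $\kappa_\ell\to0$. Hence the whole sequence $\kappa_\ell$ tends to $0$.
\end{proof}

\section{Relaxed Constraints}\label{sec:relaxed}

Up to normalization, the augmented Lagrangian of \cite{ATTY2} penalizes the quantity $\int_0^1\|D^u(t)\|_{X_\ell}^2dt$. It is therefore natural to introduce a tolerance $\varepsilon_\ell\to0$ and the sets
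\[
\tilde\CA_\ell=\Big\{u\in\CU:\ \int_0^1\|D^u(t)\|_{X_\ell}^2\,dt\le\varepsilon_\ell^2\Big\}.
\]
A tolerance larger than the vertex error restores consistency, and a smaller one does not.

\begin{proposition}\label{prop:relaxed}
Let $X_\ell$ be perturbed vertices.
\begin{itemize}
\item[(a)] If $\de_\ell\ll\varepsilon_\ell$, then $\tilde\CA_\ell\to\CA^0$, under either {\rm(A)} or {\rm(S)}.
\item[(b)] Let $\varepsilon_\ell\ll\de_\ell$. Assume {\rm(A)} with $h_\ell\log(1/\de_\ell)\to0$, or {\rm(S)} with $h_\ell^{s-1/2}\ll\de_\ell$. Then, almost surely, every weak limit point of a sequence $u_\ell\in\tilde\CA_\ell$ belongs to $\CA^1$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $u_\ell\in\tilde\CA_\ell$ converge weakly to $u$ along a subsequence. After a further extraction, $\|D^{u_\ell}(t)\|_{X_\ell}\to0$ for almost every $t$. By (F1) and \eqref{eq:count}, $D^u(t)=0$ on $S$ for these $t$, and for all $t$ by continuity. So $u\in\CA^0$. Conversely, every $u\in\CA^0$ satisfies $|D^u|\le C\de$ on $X_\ell$. In case (a), it therefore belongs to $\tilde\CA_\ell$ for large $\ell$.

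In case (b), we can extract so that $\|D^{u_\ell}(t)\|_{X_\ell}=o(\de)$ for almost every $t$. Proposition \ref{prop:analytic} or \ref{prop:sobolev}, with $j=1$, gives $\partial_ND^u(t)=0$ on $S$ for these $t$, and again for all $t$ by continuity.
\end{proof}

\section{Discussion}

The convergence theorem of \cite{ATTY2} for identity constraints does not extend to triangulations that only satisfy its hypothesis (i). The accuracy required of the vertices is set by the smoothness of the background kernel. For independent errors, it is $o(h^{s-1/2})$ in the Sobolev case and at least exponential in $1/h$ in the analytic case. With less accurate vertices and exact constraints, refining the mesh can erase the difference between the normal Jacobians of an object and of its background. Proposition \ref{prop:relaxed} suggests that the constraint residual should not be driven below the vertex error. Our statements are asymptotic, and do not say whether any particular computation, including those of \cite{ATTY2}, is affected.

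Some regimes remain open. For Gaussian kernels, a factor $\log(1/h)$ separates parts (a) and (b) of Theorem \ref{th:analytic}. At a critical scale $\de^j\asymp h^{s-1/2}$, the proof of Theorem \ref{th:stairs} exhibits controls that are weak limits, but not strong limits, of admissible ones. By analogy with \cite{AL}, we expect an additional surface energy in the limit, but we have not identified it. Finally, for deterministic errors in the Sobolev case, Theorem \ref{th:criterion} decides consistency but does not describe the limit when consistency fails.

\end{document}
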